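\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\pf}{\mathrm{pf}}

\title{Looking Past the Strongest Rival:\\
Large-Market Limits of Local Allocation under Scalable Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator with one scarce opportunity and $K$ commitment-limited users can
keep out a scalable entrant by retaining deposits and withholding allocation.
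Odahara (2026) finds the best such rule when each account is compared only
with its strongest rival. We determine how much surplus users can obtain when
it is compared with its $L$ strongest rivals. Users have value $v_C$ and follow
a common, independently randomized policy; the entrant has value $v_D<v_C$ and
stays out; and $K\to\infty$ with the other primitives fixed. For fixed $L$ and
a one-account entrant, we give a formula for the limiting optimum. Holdback
vanishes exactly when $v_D$, in units of the commitment cap, is at most the
$(L+1)$-core threshold of a random graph, so a second rival moves the boundary
from $1$ to about $3.35$. Against an entrant with many accounts, the boundary
is $L$. If $L\to\infty$ and $(K-L)/\ln K\to\infty$, the optimum tends to
$v_C-v_D$. If $K-L\sim c\ln K$, it tends to $v_C-v_D/z$, where $z>1$ solves
$c(z-1-\ln z)=1$. In both cases, $L+1$ adaptive rounds of highest-score
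queries do no better. Finally, for single-pass rules based on any updatable
summary that ignores order and duplicates, the limiting optimum jumps from
$v_C-v_D$ to the first best $v_C$ at $(1+o(1))K\log_2K$ bits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A seller of tickets or compute time who cannot trust the number of accounts
must screen on something else. \citet{Odahara2026} proposes the strongest
rival commitment. An entrant who imitates an intended user faces one more rival
than that user would, so a strong rival is evidence against an account. The
optimal rule uses this evidence first to retain the deposit and then to withhold
the opportunity. That paper maintains the restriction to one rival as an
operational assumption and does not claim that it is without loss. It also
notes that an exact count would give the first best. We ask what lies between
these two information structures.

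Intended users suffer two losses, holdback and retention, and the two respond
very differently to information. A bounded number of rivals removes holdback
in a large market. The operator can then spread the opportunity over several
accounts, so that no account's prize exceeds its deposit. Retention is much
harder to remove. In the limit, users forfeit the entrant's entire value $v_D$
per unit allocated until the operator sees all but logarithmically many of
them. Seeing ninety-nine percent of the market is not enough.

The table gives the limiting optimal surplus at each depth $L$, where
$\rho_L=\max_{t\geq0}\{\Prb(\Poi(t)\geq L)-t/v_D\}$ and $z(c)>1$ solves
$c(z-1-\ln z)=1$. The first row concerns a one-account entrant. The other rows
hold whether or not the entrant can use many accounts.
\begin{center}
\begin{tabular}{ll}
\toprule
Number of observed rivals & Limiting optimal surplus\\
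\midrule
$L$ fixed & $(v_C-v_D)(1-\rho_L)$\\
$L\to\infty$ and $(K-L)/\ln K\to\infty$ & $v_C-v_D$\\
$(K-L)/\ln K\to c\in(0,\infty)$ & $v_C-v_D/z(c)$\\
$(K-L)/\ln K\to0$ & $v_C$\\
\bottomrule
\end{tabular}
\end{center}

This settles how far the strongest-rival optimum can be improved in a large
market while $(K-L)/\ln K\to\infty$. If $v_D\leq1$, it cannot be improved at
all. If $v_D>1$, it can be improved by the factor $v_D/(1+\ln v_D)$ and no
more, and $\lceil v_D\rceil$ rivals suffice. For example, at $(v_C,v_D)=(4,3)$
the strongest-rival optimum tends to about $0.70$. Two rivals raise it to $1$
against a one-account entrant, and $0.99K$ rivals leave it at $1$. With
$K-\ln K$ rivals it is about $3.05$.

One might suspect that the highest commitments are simply the wrong statistic.
We rule out two broad alternatives. The operator gains nothing over the last
three rows by running $L+1$ adaptive rounds, each of which reveals a highest
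score. It also cannot exceed $v_C-v_D$ in the limit with any updatable summary
of the rivals that ignores order and duplicates and has at most
$(1-\varepsilon)K\log_2K$ bits.

\paragraph{Contributions.}
There are three main results. Theorem~\ref{thm:fixed} gives the large-market
optimum at every fixed depth and an explicit rule that approaches it.
Theorem~\ref{thm:window} gives the optimum at growing depth, including the
whole transition to the first best. Theorem~\ref{thm:summary} gives the sharp
memory threshold for general summaries. In each, the upper bound ignores users'
incentives, while the matching rule makes full commitment and non-entry an
equilibrium in every sufficiently large market.

\paragraph{Scope and interpretation.}
We keep the objective and the non-entry target of \citet{Odahara2026}, as well
as the restriction to common, independently randomized, one-account user
policies. The optimal values are limits with $F$, $v_C$, and $v_D$ fixed; we
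do not solve the finite-market program for $L\geq2$. At a fixed depth
$L\geq2$ with $v_D>L$, we show that false-name portfolios force holdback, but
we do not determine the optimal value against them. All rules use knowledge of
$K$. Those that beat $v_C-v_D$ come close to recovering the account count, so
they mainly serve to show that the impossibility bounds are sharp.

\paragraph{Relation to prior work.}
The model, the likelihood ratio between entrant and user, and the use of
retention and holdback in the upper tail are due to \citet{Odahara2026}, who
solves $L=1$ for every $K$. Screening through bets on others' reports goes
back to \citet{CremerMcLean1988}. \citet{DemouginGarvie1991} and
\citet{Robert1991} show that limited liability restricts such bets. Our bounds
quantify this restriction when the only signal is one additional rival.

All-pay transfers with pooling at the top are familiar from auctions with
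budgets \citep{LaffontRobert1996,Maskin2000,PaiVohra2014}, and our bound on
holdback is a feasibility inequality in the style of \citet{Border1991}.
\citet{PanEtAl2026} show that a lottery among high bidders can be Bayesian
Sybil-proof, using a ticket price that depends on the number of bids.
\citet{MazorraDellaPenna2023} shrink the prize as that number grows.
\citet{TangWang2026} study revenue when the seller knows only the distribution
of an order statistic, which limits prior knowledge rather than what a rule
observes.

Summaries that ignore order and duplicates are standard in distributed
aggregation \citep{FlajoletMartin1985,NathEtAl2004}, and bounds of order
$n\log n$ are known for naming $n$ anonymous processors
\citep{ChlebusEtAl2015}. Our proofs borrow the sequential form of
statistically equivalent blocks \citep{Tukey1947,Fraser1951} and the counting
argument of \citet{BlumerEtAl1987}. The constants in
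Corollary~\ref{cor:core} were introduced by \citet{PittelEtAl1996}; we use no
theorem about random graphs.

\section{Model and Deeper Local Rule Classes}
\label{sec:model}

We use the environment of \citet{Odahara2026}. One indivisible opportunity is
offered to $K$ intended users, each with value $v_C>1$. Their private
commitment capacities are independent draws from a continuous, strictly
increasing CDF $F$ on $[0,1]$ with $F(0)=0$. A user with capacity $\kappa$
posts a commitment in $[0,\kappa]$. At the same time, an entrant with value
$v_D\in(0,v_C)$ posts a commitment in $[0,1]$ or stays out. The primitives are
common knowledge. An account with commitment $a$ is assigned an allocation
probability $x$ and a retained burden $r\in[0,a]$, which yield $vx-r$ to a
controller with value $v$. Rules are anonymous and measurable. A rule is
\emph{feasible} if its allocation probabilities sum to at most one at every
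finite profile. All limits are taken as $K\to\infty$ with $F$, $v_C$, and
$v_D$ fixed.

\paragraph{Depth.}
Let $1\leq L<K$. A \emph{depth-$L$ rule} treats an account according to its
commitment $a$ and its $L$ highest rival commitments $m_1\geq\dots\geq m_L$,
listed with multiplicity and padded with zeros. Write $\mathcal M_L$ for the
class of feasible depth-$L$ rules.

\begin{lemma}[Rank eligibility]
\label{lem:rank}
Every rule in $\mathcal M_L$ has $x(a,m)=0$ whenever $a\leq m_L$.
\end{lemma}
\begin{proof}
In the profile consisting of $m_1,\dots,m_L$ and $n$ copies of $a$, every copy
has rival list $m$. Thus $nx(a,m)\leq1$ for all $n$.
\end{proof}
In particular, $\mathcal M_1$ is exactly the class of \citet{Odahara2026}.

\paragraph{Policies and values.}
A \emph{common policy} maps a capacity to a distribution over feasible
actions; users randomize independently. With the entrant absent, let $A$ be the
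allocation probability and $R$ the expected total retained burden. Surplus is
$v_CA-R$, and holdback is $1-A$. A rule and policy \emph{deter} if no
one-account action gives the entrant a positive expected payoff.

At the \emph{designated profile}, users commit their capacities and the entrant
stays out. Let $U_C(a)$ and $U_D(a)$ be the expected payoffs of a user and of
the entrant from action $a$ against this profile. Since a user can only lower
her commitment, the profile is an equilibrium exactly when $U_C$ is
nondecreasing and $U_D\leq0$. For a rule class $\mathcal C$, define
\[
 V^{\pf}_K(\mathcal C)\leq V_K(\mathcal C)\leq\overline V_K(\mathcal C).
\]
Here $\overline V_K$ is the supremum of surplus over deterring pairs of a rule
and a common policy. The value $V_K$ requires the designated profile to be an
equilibrium and evaluates surplus there. The value $V_K^{\pf}$ also requires
that no finite portfolio of entrant accounts have a positive total payoff. The
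three values coincide for $\mathcal M_1$
\citep[Theorem 2 and Corollaries 7--8]{Odahara2026}.

Call a rule \emph{monotone} if adding a rival never raises $x$ or lowers $r$.
Under such a rule, a portfolio account with commitment $a$ earns at most
$U_D(a)$. Hence $U_D\leq0$ rules out every profitable portfolio.

\paragraph{Why imitation limits surplus.}
Let $A'$ and $R'$ be the expected total allocation and burden when $K+1$
accounts follow the users' policy. To deter cheaply, the rule must treat this
market differently from the one with $K$ accounts.

\begin{lemma}[Imitation bound]
\label{lem:imitation}
Suppose a deterring pair satisfies $A'\geq yA-\delta$ and
$R'\leq zR+\delta'$, where $0<y\leq1\leq z$ and $\delta,\delta'\geq0$. Then
\[
 v_CA-R\leq\Bigl(v_C-\frac yz\,v_D\Bigr)A+v_D\delta+\delta'.
\]
\end{lemma}
\begin{proof}
The entrant can draw a fictitious capacity from $F$ and follow the policy. By
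anonymity it earns $(v_DA'-R')/(K+1)$, which must be nonpositive. Hence
$zR\geq v_DyA-v_D\delta-\delta'$.
\end{proof}

\paragraph{Multiple passes.}
We apply the lemma to a larger class than $\mathcal M_L$. In an
\emph{$\ell$-pass protocol}, accounts first post commitments. In each of $\ell$
passes, every account then submits a real score or stays silent. The operator
names one highest scorer, if there is any, breaking ties uniformly at random,
and announces what that account has submitted. Scores may depend on an
account's private information and on the earlier passes, and the operator may
restrict which scores are admissible. An account's treatment is a common
function of its own submissions, the passes in which it was named, and the
announcements. Feasibility and the burden cap are as before, and a common
policy now specifies scores as well.

A depth-$L$ rule is an $(L+1)$-pass protocol: each account must submit its
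commitment until it is named and must be silent afterwards. Define
$I(z)=z-1-\ln z$.

\begin{proposition}[Finite-market bound]
\label{prop:passes}
Let $d=K-L\geq2$ and $0<y<1<z$. Every deterring pair of an $(L+1)$-pass
protocol and a common policy satisfies
\begin{equation}
 v_CA-R\leq\Bigl(v_C-\frac{d-1}{d}\,\frac yz\,v_D\Bigr)A
   +v_De^{-dI(y)}+(K+1)e^{-dI(z)}.
 \label{eq:passes}
\end{equation}
\end{proposition}
\begin{proof}[Proof sketch]
Let each pass expose the entire private state of one new account. However the
scores are chosen, the mass $\mu$ of private states that would have stayed
hidden is distributed as a uniform order statistic. The likelihood ratio of
$K+1$ accounts to $K$ accounts is $(K+1)\mu/d$. Chernoff bounds for its two
tails supply the hypotheses of Lemma~\ref{lem:imitation}.
Section~\ref{app:passes} gives the complete proof.
\end{proof}

If $d/\ln K\to\infty$, letting $y$ and $z$ tend to one slowly gives
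\begin{equation}
 v_CA-R\leq(v_C-v_D)A+o(1),
 \label{eq:plateau}
\end{equation}
uniformly over deterring pairs. In this range, additional rivals can help in
the limit only by raising $A$.

\section{Fixed Depth: Holdback and the Core Threshold}
\label{sec:fixed}

No account can forfeit more than one, so no action can give the entrant a
winning probability above $1/v_D$. By Lemma~\ref{lem:rank}, only the $L$
highest accounts can win. These two constraints conflict when all $L$ of them
lie in a narrow band at the top. Define
\begin{equation}
 \rho_L=\max_{t\geq0}\Bigl\{\Prb(\Poi(t)\geq L)-\frac{t}{v_D}\Bigr\}.
 \label{eq:rho}
\end{equation}
Here $t$ is the expected number of users in the band. The first term is the
limiting probability that only they are eligible, and the second bounds what
they can receive.

\begin{theorem}[Optimal surplus at fixed depth]
\label{thm:fixed}
For every fixed $L\geq1$,
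\[
 \lim_{K\to\infty}V_K(\mathcal M_L)
 =\lim_{K\to\infty}\overline V_K(\mathcal M_L)=(v_C-v_D)(1-\rho_L).
\]
Every deterring pair has holdback at least $\rho_L-o(1)$, and holdback tends
to $\rho_L$ along every asymptotically optimal sequence.
\end{theorem}
\begin{proof}[Proof sketch]
The band argument gives $A\leq1-\rho_L+o(1)$, and \eqref{eq:plateau} then
bounds surplus. For $L\geq2$, the matching allocation has three bands in the
$L$th highest commitment. If this commitment is low, its owner wins. If it is
intermediate, its owner shares the opportunity with the higher accounts, in
proportions that equalize the interim winning probabilities of all high
commitments. If it is in the upper tail, the opportunity is withheld. Each
account forfeits slightly more than $v_D$ times its interim winning
probability. Section~\ref{app:fixed} gives the rule and the complete proof.
\end{proof}

For $L=1$, we have $\rho_1=0$ if $v_D\leq1$ and $1-\rho_1=(1+\ln v_D)/v_D$
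otherwise. This gives the large-market value of the strongest-rival optimum.

\paragraph{Necessity boundary.}
For $k\geq2$, let
\[
 \lambda_k=\inf_{t>0}\frac{t}{\Prb(\Poi(t)\geq k-1)}.
\]
This is the average degree at which a sparse Erd\H{o}s--R\'enyi graph acquires
a $k$-core of linear size \citep{PittelEtAl1996,JansonLuczak2007}. The first
values are $\lambda_2=1$, $\lambda_3\approx3.35$, and $\lambda_4\approx5.15$.

\begin{corollary}[When holdback is necessary]
\label{cor:core}
At fixed depth $L$, a one-account entrant can be deterred with vanishing
holdback if and only if $v_D\leq\lambda_{L+1}$.
\end{corollary}
\begin{proof}
By \eqref{eq:rho}, this inequality is equivalent to $\rho_L=0$.
\end{proof}
The boundary $v_D=1$ in \citet[Proposition 4]{Odahara2026} is thus the first
term of this sequence.

\paragraph{False-name portfolios.}
A deeper rule can be attacked in a new way: the entrant may occupy all $L$
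eligible places. This moves the boundary.

\begin{proposition}[Boundary against portfolios]
\label{prop:portfolio}
Fix $L\geq1$. If $v_D\leq L$, then $V_K^{\pf}(\mathcal M_L)\to v_C-v_D$, with
vanishing holdback. If $v_D>L$, holdback stays bounded away from zero under
rules that deter all portfolios at the designated profile, and
$\limsup V_K^{\pf}(\mathcal M_L)<v_C-v_D$.
\end{proposition}
The proof is in Section~\ref{app:portfolio}. For $L\geq2$, the infimum defining
$\lambda_{L+1}$ is attained and Markov's inequality is strict, so
$\lambda_{L+1}>L$. Protection against portfolios, which is free at depth one,
is therefore costly at every larger fixed depth when
$L<v_D\leq\lambda_{L+1}$.

\section{Growing Depth: The Logarithmic Window}
\label{sec:window}

\paragraph{Why the window is logarithmic.}
A lottery among $L\approx K$ accounts offers an imitator a prize of order
$1/K$, while its deposit is of order one. It is enough to retain the deposit
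on an event of probability about $1/K$. With $d=K-L$ unseen rivals, the
entrant-to-user likelihood ratio exceeds $z$ with probability roughly
$e^{-dI(z)}$ when $d$ is small relative to $K$. The operator can therefore
divide the users' burden by $z$ as long as $dI(z)<\ln K$.

For $c\in(0,\infty)$, let $z(c)$ be the unique $z>1$ with $cI(z)=1$. Set
$z(\infty)=1$ and $z(0)=\infty$.

\begin{theorem}[Optimal surplus at growing depth]
\label{thm:window}
Let $L=L_K<K$ satisfy $L\to\infty$ and $(K-L)/\ln K\to c\in[0,\infty]$. Then
$V_K^{\pf}(\mathcal M_L)$, $V_K(\mathcal M_L)$, and
$\overline V_K(\mathcal M_L)$ all converge to
\[
 v_C-\frac{v_D}{z(c)}.
\]
So does the supremum of surplus over deterring pairs of an $(L+1)$-pass
protocol and a common policy.
\end{theorem}
\begin{proof}[Proof sketch]
The upper bound is \eqref{eq:passes}. The matching rule runs a uniform lottery
among the $L$ highest accounts, subject to a vanishing commitment floor. It
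retains and withholds when $m_L$ lies in an upper tail to which the entrant
assigns probability $v_D(\ln L)/L$. The rule is monotone, so it also deters
portfolios. Section~\ref{app:window} gives the complete proof.
\end{proof}

\section{General Summaries and Robustness}
\label{sec:summary}

The strongest rival has two properties that do not refer to ranks. It depends
only on the \emph{set} of rival commitments, so copying a rival does not change
it. It can also be updated one account at a time. We now allow any finite
statistic with these properties.

A \emph{$B$-bit summary} is a map $S$ from finite subsets of $[0,1]$ to a set
of at most $2^B$ states, such that $S(E\cup\{a\})$ is a measurable function of
$S(E)$ and $a$. Examples include a rounded maximum, a Bloom filter, and the
distinct-count sketch of \citet{FlajoletMartin1985}. Let $\mathcal S_B$ be the
class of feasible rules that treat an account according to its commitment and
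a $B$-bit summary of its rivals. The designer chooses the summary. In
$\overline V_K$ it also chooses the policy, so users may encode random
identifiers in the digits of their commitments.

\begin{theorem}[Sharp memory threshold]
\label{thm:summary}
Fix $\varepsilon\in(0,1)$ and let $B=B_K$.
\begin{enumerate}
\item If $B\to\infty$ and $B\leq(1-\varepsilon)K\log_2K$, then
$V_K^{\pf}(\mathcal S_B)$, $V_K(\mathcal S_B)$, and
$\overline V_K(\mathcal S_B)$ all converge to $v_C-v_D$.
\item If $B\geq K\log_2(eK)$, they all converge to $v_C$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
A summary must ignore every commitment that it has already seen. With too few
states, it must therefore also ignore a fraction at least
$K^{-1+\varepsilon/2}$ of fresh commitments once most rivals have been
inserted. The number of later rivals that it ignores is binomial with a
polynomially large mean. This noise conceals one additional rival outside an
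event of probability $o(1/K)$, so Lemma~\ref{lem:imitation} applies. Both
matching rules record which cells of a grid are occupied.
Section~\ref{app:summary} gives the complete proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In a large market with common user policies and entrant non-entry, the
restriction to the strongest rival accounts for holdback but not for the burden
per unit allocated. A bounded number of rivals removes holdback. The burden
stays at $v_D$ per unit until the operator sees all but logarithmically many
users or, among the summaries considered here, stores about $\log_2K$ bits for
each of them. When $v_D\leq1$, the rule of \citet{Odahara2026} is therefore
asymptotically optimal in classes far larger than the one for which it was
derived. The exact value against portfolios for fixed $L\geq2$ and $v_D>L$
remains open.

\clearpage
\appendix
\setcounter{section}{0}
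\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHtheorem}{S.\arabic{theorem}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}

\section{Complete Proof of the Finite-Market Bound}
\label{app:passes}

This section proves Proposition~\ref{prop:passes}. Put $\ell=L+1$, so that
$d=K+1-\ell$. An account's \emph{state} $\omega$ consists of its capacity, its
private coins, and one independent uniform tie-breaking key for each pass. The
account does not observe the keys. Let $\nu$ be the law of $\omega$. For
$n\in\{K,K+1\}$, let $\Prb_n$ describe $n$ accounts that have independent
states and follow the policy.

\subsection{The likelihood ratio}

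In each pass, order the accounts by score and then by key, counting silence as
$-\infty$. In pass $k$, \emph{expose} the state $\omega^k$ of the highest
account not yet exposed. The highest account overall is then among those
exposed. By induction, $\omega^1,\dots,\omega^k$ determine the first $k$
announcements, and no unexposed account has been named. The score of an
unexposed account in pass $k$ is therefore a function of its own state and
$\omega^1,\dots,\omega^{k-1}$. This function does not depend on $n$.

Let $C_0$ be the whole state space. Let $C_k$ consist of the states in
$C_{k-1}$ that rank below $\omega^k$ in pass $k$, and put $\mu_k=\nu(C_k)$.
Given the first $k-1$ exposed states, the other $n-k+1$ states are independent
with law $\nu(\cdot\mid C_{k-1})$. They tie in pass $k$ with probability zero,
because $C_{k-1}$ does not constrain the $k$th key. Thus $\mu_k/\mu_{k-1}$ is
distributed as the maximum of $n-k+1$ independent uniform variables,
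independently of the past. The same recursion generates uniform order
statistics from the top. Hence $\mu=\mu_\ell$ is distributed as the $\ell$th
highest of $n$ independent uniform variables.

The list $w=(\omega^1,\dots,\omega^\ell)$ has density
\[
 n(n-1)\cdots(n-\ell+1)\,\mu^{n-\ell}\,
 \one\{\omega^k\in C_{k-1}\text{ for all }k\}
\]
with respect to $\nu^{\otimes\ell}$. Its likelihood ratio under $\Prb_{K+1}$
relative to $\Prb_K$ is therefore $Z=(K+1)\mu/d$.

Under $\Prb_K$, $\mu$ is the $d$th lowest of $K$ uniform variables. With
$H\sim\Bin(K,yd/(K+1))$, Markov's inequality gives
\[
 \Prb_K(Z<y)=\Prb(H\geq d)\leq y^d\,\E y^{-H}\leq y^de^{d(1-y)}=e^{-dI(y)}.
\]
Under $\Prb_{K+1}$, $\mu$ is the $(d+1)$st lowest of $K+1$ uniform variables.
If $zd\geq K+1$, then $Z>z$ is impossible. Otherwise, with
$H\sim\Bin(K+1,zd/(K+1))$,
\[
 \Prb_{K+1}(Z>z)=\Prb(H\leq d)\leq z^d\,\E z^{-H}\leq z^de^{d(1-z)}=e^{-dI(z)}.
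\]

\subsection{Allocation and burden}

Let $x_1(w)$ and $r_1(w)$ be the total allocation and burden of the exposed
accounts. Let $x_0(w)$ and $r_0(w)$ be the expected allocation and burden of
one unexposed account, whose state has law $\nu(\cdot\mid C_\ell)$. These four
functions do not depend on $n$. There are $d-1$ unexposed accounts when $n=K$
and $d$ when $n=K+1$. Feasibility gives $x_1+(d-1)x_0\leq1$ almost surely, so
\[
 A'=\E_K[Z(x_1+dx_0)]
 \geq y\,\E_K\bigl[(x_1+(d-1)x_0)\one\{Z\geq y\}\bigr]
 \geq yA-e^{-dI(y)}.
\]
The burden cap gives $r_1+dr_0\leq K+1$, so
\[
 R'\leq z\,\E_K[r_1+dr_0]+(K+1)\Prb_{K+1}(Z>z)
 \leq\frac{zd}{d-1}R+(K+1)e^{-dI(z)}.
\]
Lemma~\ref{lem:imitation} now yields \eqref{eq:passes}.\qed

\section{Complete Proof of the Fixed-Depth Optimum}
\label{app:fixed}

This section proves Theorem~\ref{thm:fixed}. Define the \emph{position} of a
commitment $a$ as $s(a)=K(1-F(a))$. A smaller position means a higher
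commitment. Under full commitment, users' positions are independent and uniform
on $[0,K]$. The $L$th smallest has CDF and density
\[
 \Phi(s)=\Prb(\Bin(K,s/K)\geq L),\qquad
 \varphi(s)=\binom{K-1}{L-1}\Bigl(\frac sK\Bigr)^{L-1}
            \Bigl(1-\frac sK\Bigr)^{K-L}.
\]
The number $\varphi(s)$ is also the probability that a user at position $s$ is
ranked exactly $L$th. For fixed $L$, $\Phi(s)\to\Prb(\Poi(s)\geq L)$ uniformly
on bounded intervals.

\subsection{Upper bound}

Fix a deterring pair. By quantile coupling, we may generate each user's action
as a nonincreasing function of an independent uniform position in $[0,K]$. This
also covers policies with atoms.

Since burdens are at most one, every action gives the entrant a winning
probability of at most $1/v_D$. Adding a $K$th rival changes the list of the
$L$ highest only if its position is among the $L$ smallest, which has
probability $L/K$. Every action therefore gives a user a winning probability of
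at most $1/v_D+L/K$.

Fix $t\leq K$. Users with positions in $[0,t]$ receive at most $t(1/v_D+L/K)$
in total expectation. By Lemma~\ref{lem:rank}, the others receive nothing when
at least $L$ positions lie in $[0,t]$. Thus
\[
 A\leq t\Bigl(\frac1{v_D}+\frac LK\Bigr)+1-\Phi(t).
\]
Taking a maximizer $t$ in \eqref{eq:rho} gives $A\leq1-\rho_L+o(1)$. By
\eqref{eq:plateau}, surplus is at most $(v_C-v_D)(1-\rho_L)+o(1)$, and it can
approach this bound only if $A\to1-\rho_L$.

\subsection{The three-band allocation}

\begin{lemma}[Allocation under an interim cap]
\label{lem:cap}
Let $K>L$, $h>0$, and $\hat\rho=\max_{s\in[0,K]}\{\Phi(s)-hs\}$. There is a
feasible depth-$L$ allocation whose interim winning probability $X(s)$ under
full commitment is nonincreasing in position, is at most $h$, and satisfies
$\int_0^KX(s)\dd s=1-\hat\rho$.
\end{lemma}
\begin{proof}
If $L=1$, then $\varphi$ is decreasing. Allocate to a strict leader at position
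$s$ with probability $\min\{1,h/\varphi(s)\}$. Then $X=\min\{\varphi,h\}$, and
the withheld mass is $\int(\varphi-h)_+=\hat\rho$.

Let $L\geq2$. Then $\varphi$ strictly rises and then strictly falls, and
$\varphi(0)=\varphi(K)=0$. If $h>\max_{s>0}\Phi(s)/s$, lower $h$ to this
maximum, which leaves $\hat\rho=0$. Now $\Phi(s)-hs$ has a maximizer $t>0$.
Since $\varphi(K)=0$, it is interior, so $\varphi(t)=h$. It cannot lie before
the mode of $\varphi$, since $\varphi$ would exceed $h$ just after it. Hence
$\varphi$ decreases on $[t,K]$.

Define $s_0\in[0,t)$ by $\Phi(s_0)=\hat\rho$, and put
\[
 \alpha(s)=\frac{\Phi(s)-\hat\rho}{s\varphi(s)}\qquad(s_0<s\leq t).
\]
The function $s\varphi(s)-\Phi(s)+\hat\rho$ has derivative $s\varphi'(s)$, so it
rises and then falls. It equals $\hat\rho\geq0$ at zero and equals zero at $t$.
It is therefore nonnegative on $[0,t]$, which shows that $\alpha(s)\in[0,1]$.

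Allocate nothing unless the $L+1$ highest commitments, padded with zeros, are
distinct. If they are, let $s$ be the position of the $L$th highest.
\begin{enumerate}
\item If $s\leq s_0$, withhold the opportunity.
\item If $s_0<s\leq t$, give the $L$th account probability $\alpha(s)$ and each
higher account probability $(1-\alpha(s))/(L-1)$.
\item If $s>t$, give the opportunity to the $L$th account.
\end{enumerate}
This allocation is feasible. It has depth $L$, because an account with
$a\leq m_L$ receives nothing, and for any other account $(a,m)$ lists the $L+1$
highest commitments.

A user at position $u>t$ has $X(u)=\varphi(u)$. Suppose $u\leq t$. For $s>u$,
the $L$th account is at $s$ exactly when her $(L-1)$st rival is at $s$. That
rival's position has density $(L-1)\varphi(s)/s$. Therefore
\[
 X(u)=\one\{u>s_0\}\,\frac{\Phi(u)-\hat\rho}{u}
   +\int_{\max\{u,s_0\}}^t(1-\alpha(s))\frac{\varphi(s)}s\dd s.
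\]
The integrand is the derivative of $(\Phi(s)-\hat\rho)/s$. This ratio tends to
zero as $s\downarrow s_0$, also when $s_0=0$. Hence
$X(u)=(\Phi(t)-\hat\rho)/t=h$. It follows that $X$ is nonincreasing and at most
$h$, with integral $ht+1-\Phi(t)=1-\hat\rho$.
\end{proof}

\subsection{Burdens and incentives}
\label{app:burdens}

Fix $\varepsilon\in(0,1)$ and put $v'=v_DK/(K-L)$. Take $K$ large enough that
$v'<v_C$. Apply Lemma~\ref{lem:cap} with $h=(1-\varepsilon)/v'$. An account with
$a<1-\varepsilon$ receives nothing and is refunded. Every other account keeps
its allocation from the lemma and forfeits $v'X(s(a))$ in every state. This
burden is at most $1-\varepsilon\leq a$.

The joint density of the $L$ highest of $K$ capacities is $KF(m_L)/(K-L)$ times
that of the $L$ highest of $K-1$ capacities. An entrant with
$a\geq1-\varepsilon$ thus wins with probability at most $X(s(a))K/(K-L)$, so
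$U_D\leq0$. A user obtains
\[
 U_C(a)=(v_C-v')X(s(a))\one\{a\geq1-\varepsilon\},
\]
which is nondecreasing. The designated profile is an equilibrium.

The floor $1-\varepsilon$ affects the allocation only if the $L$th highest
capacity is below it, an event of vanishing probability. Surplus is therefore
$(v_C-v')(1-\hat\rho)-o(1)$. Only $s\leq1/h$ matters in the definition of
$\hat\rho$, so
\[
 \hat\rho\to\max_{t\geq0}
 \Bigl\{\Prb(\Poi(t)\geq L)-\frac{(1-\varepsilon)t}{v_D}\Bigr\}.
\]
The right side tends to $\rho_L$ as $\varepsilon\downarrow0$.\qed

\section{False-Name Portfolios at Fixed Depth}
\label{app:portfolio}

This section proves Proposition~\ref{prop:portfolio}. First let $v_D\leq L$.
Fix $\varepsilon\in(0,1)$ and set
\[
 x(a,m)=\frac{(1-\varepsilon)(K-L)}{KL}\,\one\{a\geq1-\varepsilon,\ a>m_L\}.
\]
At most $L$ accounts can satisfy $a>m_L$, so this is feasible. In every state,
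retain $v'=v_DK/(K-L)$ times a user's interim winning probability at $a$. The
burden is zero below the floor and at most
$(1-\varepsilon)v_D/L\leq1-\varepsilon$ above it. As in
Section~\ref{app:burdens}, $U_D\leq0$, and $U_C$ is nondecreasing for large
$K$. The rule is monotone, so no portfolio is profitable. Its allocation
probability tends to $1-\varepsilon$ and its surplus to
$(1-\varepsilon)(v_C-v_D)$. Letting $\varepsilon\downarrow0$ and using
\eqref{eq:plateau} proves the first claim.

Now let $v_D>L$, and choose $\delta>0$ with $(1-\delta)v_D>L$. Fix a rule that
deters all portfolios at the designated profile. Let $\pi$ be the allocation
probability conditional on exactly $L$ users having positions in $[0,\delta]$.
In that event only those users can win. Their allocation depends on their own
positions and on the smallest of the other $K-L$ positions, which are uniform
on $(\delta,K]$.

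Let the entrant submit $L$ accounts at independent uniform positions in
$[0,\delta]$. With probability at least $1-\delta$, no user lies in this
interval. Conditional on this, the $K$ users' positions are uniform on
$(\delta,K]$, and their minimum equals that of the first $K-L$ with probability
$1-L/K$. The entrant thus wins with probability at least
$(1-\delta)(\pi-L/K)$ and forfeits at most $L$. Deterrence requires
\[
 \pi\leq\frac{L}{(1-\delta)v_D}+\frac LK.
\]
The event defining $\pi$ has limiting probability $e^{-\delta}\delta^L/L!$.
Hence
\[
 \liminf_{K\to\infty}(1-A)\geq
 \frac{e^{-\delta}\delta^L}{L!}\Bigl(1-\frac{L}{(1-\delta)v_D}\Bigr)>0,
\]
and \eqref{eq:plateau} gives the strict surplus loss.\qed

\section{Complete Proof of the Growing-Depth Optimum}
\label{app:window}

This section proves Theorem~\ref{thm:window}. Write $d=K-L\geq1$.

\subsection{Upper bound}

For $c=0$, the bound $v_C$ is trivial. For $c>0$, fix $y\in(0,1)$ and $z>z(c)$.
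Then $d\to\infty$ and $dI(z)/\ln K\to cI(z)>1$, so both error terms in
\eqref{eq:passes} vanish. Since $A\leq1$, the upper limit of surplus is at most
$v_C-v_Dy/z$. Let $y\uparrow1$ and $z\downarrow z(c)$. This covers all
$(L+1)$-pass protocols and hence $\mathcal M_L$.

\subsection{The rule and its incentives}

Let $T_C$ and $T_D$ be the values of $F(m_L)$ faced by a user and by the entrant
at the designated profile. They have the $\mathrm{Beta}(d,L)$ and
$\mathrm{Beta}(d+1,L)$ laws. The density of $T_D$ relative to $T_C$ is
$Z(t)=Kt/d$. Put
\[
 \eta=\frac1{\ln L},\qquad \beta=\frac{v_D}{\eta L}.
\]
Both tend to zero, and we take $K$ large enough that they lie in $(0,1)$.
Define $q$ by $\Prb(T_D\geq q)=\beta$, and let $b(a)=\min\{F(a),q\}$. An account
with $a<\eta$ receives nothing and is refunded. For $a\geq\eta$, set
\[
 x(a,m)=\frac1L\one\{F(m_L)<b(a)\},\qquad
 r(a,m)=\eta\,\Prb(T_D<b(a))\,\one\{F(m_L)\geq q\}.
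\]
At most $L$ accounts have $x>0$, and $r\leq\eta\leq a$. The rule is monotone,
and for $a\geq\eta$,
\[
 U_D(a)=\Bigl(\frac{v_D}L-\eta\beta\Bigr)\Prb(T_D<b(a))=0.
\]
Thus no entrant account or portfolio is profitable.

Let $\zeta=\beta/\Prb(T_C\geq q)=\E[Z(T_C)\mid T_C\geq q]$. Since $Z$ is
increasing and $\E Z(T_C)=1$, we have $\zeta\geq\max\{1,Z(q)\}$. For
$a\geq\eta$,
\[
 U_C(a)=\frac1L\,\E\Bigl[\Bigl(v_C-v_D\frac{Z(T_C)}{\zeta}\Bigr)
        \one\{T_C<b(a)\}\Bigr].
\]
The factor in parentheses is at least $v_C-v_D>0$ when $T_C<q$. Hence $U_C$ is
nonnegative and nondecreasing on $[0,1]$, and the designated profile is an
equilibrium.

\subsection{Surplus}

For each of the $L$ highest users, $m_L$ is the $(L+1)$st highest of the $K$
capacities. Its quantile is at least $q$ with probability at most $\beta$. The
fraction of these $L$ users with capacity below $\eta$ is at most the
corresponding fraction of all users, whose mean is $F(\eta)$. Therefore
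$A\geq1-\beta-F(\eta)\to1$.

An additional draw from $F$ is among the $L$ highest of $K+1$ draws with
probability $L/(K+1)$. Consequently,
\[
 R\leq K\,\frac{\eta\beta}{\zeta}\int_0^1\Prb(T_D<F(a))\dd F(a)
  =\frac{Kv_D}{\zeta L}\cdot\frac{L}{K+1}\leq\frac{v_D}\zeta.
\]

It remains to show that $\liminf\zeta\geq z(c)$. For $c=\infty$, this follows
from $\zeta\geq1$. For $c<\infty$, fix $z\in(1,z(c))$, so that $cI(z)<1$. We
have $d=O(\ln K)$ and $d!\leq e\sqrt d\,(d/e)^d$. Hence
\begin{align*}
 \Prb(T_D>zd/K)&\geq\Prb\bigl(\Bin(K,zd/K)=d\bigr)
   =(1+o(1))\,e^{-zd}\frac{(zd)^d}{d!}\\
 &\geq(1+o(1))\,\frac{e^{-dI(z)}}{e\sqrt d}=K^{-cI(z)+o(1)}.
\end{align*}
This eventually exceeds $\beta=K^{-1+o(1)}$. Then $q>zd/K$, and so
$\zeta\geq Z(q)>z$.\qed

\section{Complete Proof of the Memory Threshold}
\label{app:summary}

This section proves Theorem~\ref{thm:summary}.

\subsection{Upper bound below the threshold}

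Let $B\leq(1-\varepsilon)K\log_2K$. Fix a deterring pair with summary $S$ and
action distribution $G$. For a state $\sigma$, let $C(\sigma)$ be the set of
commitments whose insertion leaves $\sigma$ unchanged, and let $\mu(\sigma)$ be
its $G$-measure. If $S(E)=\sigma$, then $E\subseteq C(\sigma)$, because
$E\cup\{a\}=E$ for every $a\in E$.

Put $k=\lceil(1-\varepsilon/2)K\rceil$ and $\theta=K^{-(1-\varepsilon/2)}$. Let
$\sigma_k$ be the summary of an account's first $k$ rivals. Its law is the same
for a user and for the imitating entrant. The preceding observation gives
$\Prb(\sigma_k=\sigma)\leq\mu(\sigma)^k$. Therefore
\begin{equation}
 \Prb\bigl(\mu(\sigma_k)\leq\theta\bigr)\leq2^B\theta^k
 \leq K^{(1-\varepsilon)K-(1-\varepsilon/2)^2K}=K^{-\varepsilon^2K/4}.
 \label{eq:occam}
\end{equation}

Condition on $\sigma_k=\sigma$ with $\mu=\mu(\sigma)>\theta$, and put $n=K-k$.
The entrant has $n$ further rivals and a user has $n-1$. Those in $C(\sigma)$
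can be inserted first, where they have no effect. The final summary is thus
determined by $\sigma$ and the further rivals outside $C(\sigma)$. Given their
number $N$, these rivals have the same joint law in both cases.

For the entrant, $N\sim\Bin(n,1-\mu)$. For a user, $N\sim\Bin(n-1,1-\mu)$. The
ratio of the user's probability mass to the entrant's is
\[
 W=\frac{n-N}{n\mu}.
\]
The numerator is distributed as $\Bin(n,\mu)$ for the entrant and as
$1+\Bin(n-1,\mu)$ for a user. Also
$n\mu\geq n\theta\geq\varepsilon K^{\varepsilon/2}/3$ for large $K$. Fix $z>1$.
By the Chernoff bound, there is $\gamma>0$, depending only on $z$, such that for
large $K$ both laws give $W\notin[1/z,z]$ probability at most
$2e^{-\gamma n\theta}$.

Let $\psi\in[0,1]$ be any measurable function of an account's own action and
its final summary. The own action is an independent draw from $G$ in both
cases. Writing $\E_C$ and $\E_D$ for the user's and the imitating entrant's
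expectations, and using \eqref{eq:occam}, we obtain
\[
 \E_D\psi\leq z\,\E_C\psi+\delta_K,\qquad
 \E_C\psi\leq z\,\E_D\psi+\delta_K,
\]
where $\delta_K=K^{-\varepsilon^2K/4}+2e^{-\gamma n\theta}=o(1/K)$. Taking
$\psi=x$ and $\psi=r$ gives
\[
 A'\geq\frac Az-K\delta_K,\qquad
 R'\leq\frac{K+1}{K}\,zR+(K+1)\delta_K.
\]
Lemma~\ref{lem:imitation} yields
$\limsup\overline V_K(\mathcal S_B)\leq v_C-v_D/z^2$. Let $z\downarrow1$.

\subsection{A matching rule with small memory}

Suppose $B\to\infty$. Choose integers $t\to\infty$ with $t^3\leq B$ and
$t\leq K/2$. Call an account \emph{active} if its position is in $[0,t]$, and
divide this interval into $t^3$ equal cells. The summary $\sigma$ is the set of
cells occupied by rivals. An active account whose cell is not in $\sigma$
receives $x=1/(1+|\sigma|)$, and all other accounts receive zero. If $J$ cells
are occupied in total, each account that is alone in its cell receives $1/J$.
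The allocation is therefore feasible.

Under full commitment, it allocates with certainty if some user is active and
no two users share a cell. Thus
\[
 A\geq1-e^{-t}-\binom K2t^3\Bigl(\frac1{Kt^2}\Bigr)^2
  \geq1-e^{-t}-\frac1{2t}.
\]
By symmetry, every active user has interim winning probability $A/t$. Retain
$v_DA/t$ from every active account in every state. Active commitments are at
least $F^{-1}(1/2)$, so the burden cap holds for large $K$. Additional rivals
never raise $x$, so the rule is monotone and $U_D\leq0$. The utility
$U_C(a)=(v_C-v_D)(A/t)\one\{s(a)\leq t\}$ is nondecreasing. Surplus is
$(v_C-v_D)A\to v_C-v_D$, which completes part 1.

\subsection{The first best above the threshold}

This rule adapts the known-market-size construction in the appendix of
\citet{Odahara2026}. Divide all positions $[0,K]$ into $K^2$ equal cells. The
summary is the set of cells occupied by rivals if there are fewer than $K$ such
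cells, and a single state $\top$ otherwise. It can be updated one account at a
time, and its number of states is at most
$\sum_{i\leq K}\binom{K^2}{i}\leq(eK)^K\leq2^B$.

In state $\top$, allocate nothing and retain the full commitment. In any other
state, refund the account, and give it $x=1/K$ if $a\geq2v_D/K$ and no rival
occupies its cell. An account with $x>0$ is alone in one of at most $K$
occupied cells, so the rule is feasible. It is also monotone.

The $K$ users occupy distinct cells with probability at least
$1-\binom K2/K^2\geq1/2$, and the entrant then faces $\top$. Hence
$U_D(a)\leq v_D/K-a/2\leq0$ for $a\geq2v_D/K$, while lower commitments never
win. A user has only $K-1$ rivals and never faces $\top$. Her utility
\[
 U_C(a)=\frac{v_C}K\,(1-K^{-2})^{K-1}\,\one\{a\geq2v_D/K\}
\]
is nondecreasing. Surplus is at least $v_C(1-1/K)(1-F(2v_D/K))$, which tends to
$v_C$. No rule exceeds $v_C$, so part 2 follows.\qed

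\end{document}
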